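# PAC-Bayesian Offline Contextual Bandits With Optimal Guarantees, With or Without the Logging Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakhi, Alquier and Chopin (2023) certify learned policies with a Bernstein-type PAC-Bayesian bound that allows several interactions per context and requires the logging policy. We strengthen it in two ways. With logged propensities, we obtain the optimal rate for every allocation of interactions to contexts. Our main result needs no propensities, no model of the logging policy and no overlap assumption: it uses only how often actions repeat among $m$ draws per context. Once the KL term exceeds an explicit additive term, both bounds are optimal up to universal constants, for every distribution of propensities along the rewards of a policy with mean reward at most $1/4$. We also find the exact asymptotic price of not knowing the propensities. For a variance term $V$ and $n$ contexts, it moves from $V/m^2$ to $V/(m\ln n)$ as $m$ passes $\ln n$.

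## 1 Introduction

A policy learned from logs can be deployed with confidence if the same logs prove that its risk is low. Sakhi, Alquier and Chopin (2023), hereafter SAC, showed that PAC-Bayesian bounds are tight enough for this purpose. They prove their Bernstein-type bound for logs in which a context may receive several actions. Their conclusion asks for tighter bounds, and for bounds that do not need access to the logging policy.

Later work reduced that access to the propensities of the logged actions. Even these may be unavailable. The old system may be a black box that can only be sampled, or it may have used features that were never stored.

In this work, we address both requests in SAC's general setting. Repeated actions determine how contexts should be weighted when propensities are known, and they can replace the propensities when these are unknown. We prove matching lower bounds in both cases. The paper is theoretical and reports no experiments.

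## 2 Preliminaries

### 2.1 Setting

Contexts follow an unknown law $\nu$, actions lie in $[K]$, and costs $c(x,a)$ lie in $[-1,0]$. The risk is $R(\pi)=\mathbb E_{x\sim\nu,a\sim\pi(\cdot|x)}[c(x,a)]$. Given decision rules $a_\theta(\cdot)$, a distribution $Q$ on $\theta$ defines the policy $\pi_Q(a|x)=Q(a_\theta(x)=a)$. We fix a data-free prior $P$ and write $\mathrm{KL}=\mathrm{KL}(Q\|P)$. The symbol $\mathbb E_Q$ averages over $x\sim\nu$ and $a\sim\pi_Q(\cdot|x)$, with $c=c(x,a)$ and $p=\pi_0(a|x)$.

The log has $n\ge3$ independent contexts. In context $x_i$, a fixed number $\ell_i\ge1$ of actions are drawn independently from the logging policy $\pi_0(\cdot|x_i)$, and their costs are recorded. Let $S_i$ be the set of these actions. We consider two models.

- **(P) Propensities.** The values $\pi_0(a|x_i)$, $a\in S_i$, are recorded.
- **(S) Samples only.** Nothing is known about $\pi_0$. Each context has $m$ independent draws from $\pi_0(\cdot|x_i)$, of which the first $\ell_i=\ell\le m$ have recorded costs. We write $N_i(a)$ for the number of times $a$ occurs among the $m$ draws.

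In (S), $\ell=m$ is SAC's multiple-interactions setting without any access to $\pi_0$. The case $\ell=1$ is their i.i.d. setting with a black-box sampler.

### 2.2 Related Work: Learning Bounds

In our notation, SAC (Proposition 4.4 and its general form in their Appendix A.5) bound $R(\pi_Q)$, for a fixed $\lambda>0$, by

$$
\mathcal{CBB}=\hat R^{\tau,\xi}-\xi\mathcal B^\tau+\sqrt{\frac{\mathrm{KL}+\ln\frac{4\sqrt n}\delta}{2n}}+\frac{\mathrm{KL}+\ln\frac2\delta}{\lambda}+\frac{\lambda l_\xi}{n^2}\sum_{i}\frac{g_i\,\mathcal V^{\tau,i}}{\ell_i}.\tag{1}
$$

Here $\hat R^{\tau,\xi}$ is the inverse propensity (IPS) estimator with clipping level $\tau$ and control variate $\xi$. The constants satisfy $l_\xi\ge1/4$ and $g_i\ge1/2$. With $w=\min(1,p/\tau)$, the bias and variance terms satisfy $\mathbb E[\hat R^{\tau,\xi}-\xi\mathcal B^\tau]=\mathbb E_Q[wc]$ and $\mathbb E\mathcal V^{\tau,i}=\mathbb E_Q[w^2/p]$, where $0/0=0$.

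Implicit exploration (Gabbianelli et al., 2024) and logarithmic smoothing (Sakhi et al., 2024) give sharper bounds in (P) when $\ell_i=1$. Ryu et al. (2025) add variance adaptivity for policy selection.

Without propensities, Neu and Bartók (2013) estimate importance weights by resampling. Chernozhukov et al. (2013) bound average effects in panels by assigning the worst outcome to untried actions. Davezies et al. (2021) use polynomial approximation for related bounds in logit panels.

**Limitations.** Bound (1) weights all contexts equally, however many interactions they received. The off-policy bounds above need propensities. The panel bounds concern a fixed effect rather than a learned policy.

### 2.3 Learning With Optimal Guarantees

A *certificate* is a data-dependent function $U$ such that, for every $(\nu,\pi_0,c)$, with probability at least $1-\delta$, we have $R(\pi_Q)\le U(Q)$ for all $Q$. Its *slack* is $U(Q)-R(\pi_Q)$. On that event, the excess risk of a minimizer of $U$ over any $\pi_Q$ is at most the slack at $Q$.

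**Contributions.**

- In (P), we give a bound whose expected slack is at most twice that of (1) after tuning. It can beat (1), and every reweighting of contexts, by a power of $K$.
- In (S), we give a certificate without tuning parameters. When $\ell=m$, its complexity term can be made independent of $m$.
- We prove matching lower bounds, and find the exact leading constant in (S) in terms of SAC's variance.

In (P) with all $\ell_i=1$, our bound reduces to logarithmic smoothing, and we claim no new upper bound there.

## 3 Motivating Reward Profiles

Take $\ell=m=2$. Weight an action's cost by $2$ if it occurs exactly once, and by $0$ otherwise. The expected weight is $4p(1-p)\le1$. This estimate is pessimistic for every logging policy, and it is exact at $p=1/2$. We want to exploit all such identities at once.

Draw $x\sim\nu$ and $a\sim\pi_Q(\cdot|x)$. Output $p$ with probability $|c|$, and output $0$ otherwise. We call the law $\rho_Q$ of the output the *profile* of $Q$. It is linear in $Q$, and

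$$\rho_Q(\{0\})-1=R(\pi_Q)+b(Q),\qquad b(Q)=\mathbb E_Q\big[|c|\mathbb 1\{p=0\}\big].\tag{2}$$

The term $b(Q)$ is the reward on actions that are never logged. Certifying a policy thus amounts to bounding an atom at zero. We write $\int_+$ for integrals over $(0,1]$.

In (P), define

$$n(p)=\sum_i\big(1-(1-p)^{\ell_i}\big),\qquad \Phi(\rho,\kappa)=\inf_{\lambda>0}\Big\{\int_+\frac{\lambda\,d\rho(p)}{n(p)+\lambda}+\frac\kappa\lambda\Big\}.$$

In (S), let $B_k(p)=\binom mkp^k(1-p)^{m-k}$. An action drawn $k$ times has its cost recorded with probability $s_k=1-\binom{m-k}\ell/\binom m\ell$. Let $Z(\rho)$ be the probability vector with entries $s_k\int B_k\,d\rho$ for $1\le k\le m$, and the remaining mass in entry $0$. With $H^2(z,z')=\sum_k(\sqrt{z_k}-\sqrt{z_k'})^2$, define

$$\omega(\rho,t)=\sup\big\{\rho'(\{0\})-\rho(\{0\}):H^2(Z(\rho),Z(\rho'))\le t\big\},$$

where $\rho'$ ranges over probability measures on $[0,1]$. This is a local, one-sided form of the modulus of Donoho and Liu (1991); see also Polyanskiy and Wu (2019).

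For $C\ge1$,

$$\Phi(\rho,C\kappa)\le C\Phi(\rho,\kappa),\qquad\omega(\rho,Ct)\le C\omega(\rho,t).\tag{3}$$

The second inequality follows by replacing $\rho'$ with $\rho+(\rho'-\rho)/C$ and using convexity of $H^2$.

## 4 PAC-Bayesian Analysis

### 4.1 Bounds for balanced weights

Given weights $W_i(a)\ge0$, set

$$\hat R^\lambda(Q)=-\frac1\lambda\sum_i\sum_{a\in S_i}\pi_Q(a|x_i)\ln\big(1+\lambda W_i(a)|c(x_i,a)|\big).$$

The logarithm and its analysis come from Sakhi et al. (2024). Our weights in (P) apply the balance heuristic (Veach and Guibas, 1995; Agarwal et al., 2017) to inclusion probabilities.

**Proposition 4.1.** Let $\Lambda=\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$, $\kappa=\mathrm{KL}+\ln(2|\Lambda|/\delta)$, and

$$U_W(Q)=\min\Big\{0,\ \min_{\lambda\in\Lambda}\big(\hat R^\lambda(Q)+\kappa/\lambda\big)\Big\}.$$

Each of the following holds with probability at least $1-\delta$, simultaneously for all $Q$.

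(a) In (P), with $W_i(a)=1/n(\pi_0(a|x_i))$,
$$0\le U_W(Q)-R(\pi_Q)\le b(Q)+2\Phi(\rho_Q,\kappa).$$

(b) In (S), with $W_i(a)=1/(n\,s_{N_i(a)})$,
$$0\le U_W(Q)-R(\pi_Q)\le b(Q)+6\Phi(\rho_Q,\kappa)+\int_+(1-p)^m\,d\rho_Q.$$

The proof is in Appendix A.1. We next compare the weights in (a) with (1).

**Theorem 4.2.** Fix the problem, $Q$ and $(\tau,\xi,\lambda)$, and let $\kappa=\mathrm{KL}+\ln(2/\delta)<\infty$. There is a deterministic $\lambda'>0$ such that

$$\mathbb E\big[\hat R^{\lambda'}(Q)+\kappa/\lambda'\big]-R(\pi_Q)\le2\big(\mathbb E[\mathcal{CBB}]-R(\pi_Q)\big).$$

Moreover, for arbitrarily large $K$ and $n/\kappa$, there are problems where $\Phi(\rho_Q,\kappa)=O(\sqrt{\kappa/n})$, while (1) has expected slack $\Omega(K^{1/4}\sqrt{\kappa/n})$ for all $(\tau,\xi,\lambda)$. On these problems, every fixed weighted average of the per-context IPS estimates has variance $\Omega(\sqrt K/n)$.

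See Appendix A.2. The gain arises because the best weight for a context depends on the action being evaluated.

### 4.2 Going beyond propensities

Proposition 4.1(b) needs $mp$ to be large. Our main result has no such requirement. Define the probability vector $\hat z(Q)$ by

$$\hat z_k(Q)=\frac1n\sum_i\sum_{a\in S_i}\pi_Q(a|x_i)\,|c(x_i,a)|\,\mathbb 1\{N_i(a)=k\},\qquad1\le k\le m,$$

with the remaining mass in entry $0$. Write $\mathrm{kl}$ for the relative entropy of probability vectors.

**Theorem 4.3.** In (S), let $\kappa=\mathrm{KL}+m\ln(n+1)+\ln(1/\delta)$ and

$$U_S(Q)=\sup\big\{\rho(\{0\})-1:\ \mathrm{kl}(\hat z(Q)\|Z(\rho))\le\kappa/n\big\},$$

with $U_S(Q)=0$ if no $\rho$ is feasible. For every logging policy, with probability at least $1-\delta$, simultaneously for all $Q$,

$$0\le U_S(Q)-R(\pi_Q)\le b(Q)+\omega(\rho_Q,4\kappa/n).$$

The certificate maximizes a linear functional under a convex constraint on $m$ moments. It uses contexts only through $\pi_Q(\cdot|x_i)$. It therefore remains valid if $\pi_0$ and $c$ depend on unrecorded features shared by the $m$ draws.

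The proof (Appendix A.3) uses the multinomial PAC-Bayes inequality (Seldin and Tishby, 2010) and Maurer's (2004) convexity argument. That inequality is responsible for the term $m\ln(n+1)$. The next result shows that, for every profile, only counts up to a power of $\ln n$ need to be distinguished.

**Theorem 4.4.** In (S) with $\ell=m$, there are a universal constant $C$ and an explicit certificate whose slack is, with probability at least $1-\delta$ and for all $Q$, at most

$$b(Q)+C\,\omega(\rho_Q,\kappa/n)+C\sqrt{\kappa/n},\qquad\kappa=\mathrm{KL}+\ln^8n+\ln(1/\delta).$$

The proof is in Appendix A.4.

### 4.3 Optimality of the bounds

**Theorem 4.5.** Let $d\ge1$ be an integer and let $\rho$ be any law on $[0,1]$ with $\rho(\{0\})\ge3/4$. In each model there are a class of $2^d$ rules and a family of problems in which the best rule has profile $\rho$ and $b=0$, with the following property. Every learner returning a distribution on the class has, on some problem of the family, expected excess risk at least

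$$\Phi(\rho,d)/40\quad\text{in (P)},\qquad\omega(\rho,d/n)/100\quad\text{in (S)}.$$

The first bound holds even if $\pi_0$ is fully known. Let $\delta\le1/20$. If a certificate has slack at most $s$ at the best rule with probability $1-\delta$ on every problem of the family, then $s$ is at least half the corresponding bound.

The proof is in Appendix A.5. Under the uniform prior, $\mathrm{KL}\le d\ln2$. By (3), Proposition 4.1(a) and Theorem 4.3 are thus optimal up to universal constants, for each such profile, once $d$ dominates the additive terms in $\kappa$. Theorem 4.4 is optimal in the same sense, apart from its $\sqrt{\kappa/n}$ term.

The hypothesis on $\rho$ says that the mean reward is at most $1/4$. Any $\rho$ can be replaced by $\frac14\rho+\frac34\delta_0$, which reduces $\Phi$ and $\omega$ by a factor of at most $4$.

## 5 Restricting the Space of Profiles

We now evaluate $\omega$ in terms of $V(\rho)=\int_+p^{-1}d\rho$. For $\rho=\rho_Q$, this is at most $\mathbb E_Q[1/p]$, the mean of SAC's unclipped variance term.

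Let $J(y)=(1+y)\ln(1+y)+(1-y)\ln(1-y)$ on $[0,1]$. For $t\in(0,1)$, define $D_t\in(0,m+1]$ by

$$J\Big(\frac{D_t}{m+1}\Big)=\min\Big\{\frac{\ln(1/t)}{m+1},\ \ln4\Big\}.$$

Thus $D_t=m+1$ if $t\le4^{-m-1}$, and $D_t^2\sim m\ln(1/t)$ if $m\to\infty$ and $\ln(1/t)=o(m)$.

**Theorem 5.1.** Consider any sequence of parameters with $1\le\ell\le m$, $\ln m=o(\ln(1/t))$, $V\to\infty$ and $V=o(D_t^2)$.

(a) We have $\ \sup_{V(\rho)\le V}\omega(\rho,t)=(1+o(1))\,V/D_t^2$.

(b) Let $t=1/n$ and fix $\delta$. For every certificate in (S), there is a problem with a single rule and $\mathbb E_Q[1/p]\le V$ on which the slack is at least $(1-o(1))V/D_{1/n}^2$, with probability at least $1-\delta-o(1)$.

The proof is in Appendix A.6. If $\kappa=n^{o(1)}$, then $D_{4\kappa/n}\sim D_{1/n}$ by convexity of $J$. In that case $U_S$ is minimax optimal, including its leading constant.

For example, uniform logging has $V(\rho_Q)\le K$. Under the growth condition on $m$, the slack vanishes once $m\min\{m,\ln(n/\kappa)\}\gg K$. This allows $m=o(K)$, where a given action is absent from almost all contexts and Proposition 4.1(b) gives no useful guarantee.

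The order $\min\{m,\sqrt{m\ln n}\}$ of $D_{1/n}$ is known from the estimation of binomial mixing distributions (Tian et al., 2017; Vinayak et al., 2019; Lee and Kennedy, 2026). Theorem 5.1 supplies the exact constant for certification across the whole transition.

## 6 Conclusion

PAC-Bayesian guarantees for offline bandits do not require the logging policy when repeated draws are available. We have determined the optimal slack with and without propensities, up to universal constants and additive complexity terms. The smallest possible additive terms remain open, as does the case of actions chosen adaptively within a context.

## A Discussions and Proofs

We use the standard change of measure: if $\mathbb E e^{f(\theta)}\le1$ for each $\theta$, then with probability $1-\delta$, $\int f\,dQ\le\mathrm{KL}+\ln(1/\delta)$ for all $Q$. We also use $\mathrm{TV}\le H$, $H^2\le\mathrm{kl}$, and subadditivity of $H^2$ over products. Finally, $(1-p)^\ell\le1/(1+\ell p)$ gives

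$$\frac1{1-(1-p)^\ell}\le1+\frac1{\ell p}.\tag{4}$$

### A.1 Proof of Proposition 4.1

Set $W_i(a)=0$ for $a\notin S_i$, and let

$$w_\lambda(x,a)=\sum_i\mathbb E\Big[\frac{W_i(a)}{1+\lambda W_i(a)}\Bigm|x_i=x\Big].$$

In case (a), $w_0=\mathbb 1\{p>0\}$. In case (b), $w_0=1-(1-p)^m$. So $w_0\le1$ in both cases.

Fix $\theta$, identified with a point mass, and put $Y_i=W_i(a)|c(x_i,a)|$ with $a=a_\theta(x_i)$. By independence, for $\lambda>0$,

$$\mathbb Ee^{-\lambda\hat R^\lambda(\theta)}=\prod_i(1+\lambda\mathbb EY_i)\le e^{-\lambda R(\pi_\theta)},$$

$$\mathbb Ee^{\lambda\hat R^\lambda(\theta)}=\prod_i\Big(1-\mathbb E\frac{\lambda Y_i}{1+\lambda Y_i}\Big)\le e^{-\lambda\mathbb E_\theta[|c|w_\lambda]}.$$

Change of measure and a union bound give, for all $Q$ and $\lambda\in\Lambda$,

$$0\le\hat R^\lambda(Q)+\kappa/\lambda-R(\pi_Q)\le\mathbb E_Q[|c|(1-w_\lambda)]+2\kappa/\lambda.\tag{5}$$

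Actions with $p=0$ contribute $b(Q)$ to the right side. For $p>0$, case (a) has $1-w_\lambda=\lambda/(n(p)+\lambda)$.

In case (b), let $N\sim\mathrm{Bin}(m,p)$ and $X=\mathbb 1\{N\ge1\}/(ns_N)$. Then

$$1-w_\lambda=(1-p)^m+\mathbb E\frac{\lambda X}{1+\lambda X}.$$

Since $s_k\ge1-(1-k/m)^\ell$, inequality (4) gives $1/s_k\le1+m/(k\ell)$. Also $\mathbb E[\mathbb 1\{N\ge1\}/N]\le\mathbb E[2/(N+1)]\le2/(mp)$. As $n(p)\le n\min(1,\ell p)$, we get $\mathbb EX\le3/n(p)$. By Jensen's inequality, the last expectation in the display is at most $3\lambda/(n(p)+\lambda)$.

It remains to pass from $\Lambda$ to all $\lambda>0$. If $1\le\lambda\le n$, round it up to the grid, which at most doubles $\lambda/(n(p)+\lambda)$. Otherwise the expression minimized in $\Phi$ is at least $v/2$, where $v=\rho_Q((0,1])$, while $U_W\le0$ bounds the slack by $b(Q)+v$. ∎

### A.2 Proof of Theorem 4.2

Let $\beta=\mathbb E_Q[(1-w)|c|]$ and $A=\mathbb E_Q[w^2/p]\sum_i1/(n^2\ell_i)$. From (1),

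$$\mathbb E[\mathcal{CBB}]-R(\pi_Q)\ge\beta+\sqrt{\frac\kappa{2n}}+\frac\kappa\lambda+\frac{\lambda A}8\ge\beta+\sqrt{\frac\kappa{2n}}+\sqrt{\frac{\kappa A}2}.\tag{6}$$

The arithmetic–harmonic mean inequality and (4) give $1/n(p)\le1/n+\sum_i1/(n^2\ell_ip)$. For $y\ge0$, we have $\ln(1+y)\ge wy-w^2y^2/2$. Hence

$$\mathbb E\hat R^{\lambda'}(Q)=-\mathbb E_Q\Big[\frac{n(p)}{\lambda'}\ln\Big(1+\frac{\lambda'|c|}{n(p)}\Big)\Big]\le R(\pi_Q)+\beta+\frac{\lambda'}2\Big(\frac1n+A\Big).$$

The best $\lambda'$ gives expected slack at most $\beta+\sqrt{2\kappa(1/n+A)}$, which is at most twice the right side of (6).

For the separation, take $K$ a large square and $n$ a multiple of $\sqrt K$.

- Action 1 has propensity $1/2$, and every other action has propensity $1/(2K-2)$.
- The policy plays action 2 on a fraction $K^{-1/2}$ of contexts, and action 1 elsewhere.
- Within each of these two parts, its cost is $-1$ on half the contexts and $0$ on the rest.
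- We take $\ell_i=K$ for $n/\sqrt K$ indices, and $\ell_i=1$ otherwise.

Then $\mathbb E_Q[1/n(p)]\le2/n+1/((1-e^{-1/2})n)\le5/n$, so $\Phi\le2\sqrt{5\kappa/n}$.

In (6), if $w\le1/2$ on action 2, then $\beta\ge1/(4\sqrt K)$. Otherwise $A=\Omega(\sqrt K/n)$. Either way the claim holds for large $n/\kappa$.

Finally, the IPS average in context $i$ has variance $\sigma_i^2=1/4+(\mathbb E_Q[1/p]-1)/(2\ell_i)$, and $\mathbb E_Q[1/p]\asymp\sqrt K$. Any weighted average has variance at least $(\sum_i\sigma_i^{-2})^{-1}=\Omega(\sqrt K/n)$. ∎

### A.3 Proof of Theorem 4.3

For fixed $\theta$, $\hat z(\theta)$ is the average of $n$ i.i.d. probability vectors with mean $Z(\rho_\theta)$. Replace each vector by a random vertex of the simplex with that conditional mean. By Jensen's inequality, this can only increase

$$\mathbb E\exp\{n\,\mathrm{kl}(\hat z(\theta)\|Z(\rho_\theta))\}.$$

After the replacement, the average takes at most $(n+1)^m$ values $z$, each with probability at most $e^{-n\mathrm{kl}(z\|Z(\rho_\theta))}$. So the expectation is at most $(n+1)^m$.

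Change of measure and joint convexity of $\mathrm{kl}$ show that, with probability $1-\delta$,

$$\mathrm{kl}(\hat z(Q)\|Z(\rho_Q))\le\kappa/n\quad\text{for all }Q.$$

On this event $\rho_Q$ is feasible, and (2) gives validity. Every feasible $\rho$ satisfies $H(Z(\rho),Z(\rho_Q))\le2\sqrt{\kappa/n}$, by the triangle inequality through $\hat z(Q)$. Together with (2), this bounds the slack. ∎

### A.4 Proof of Theorem 4.4

Set $r=\lceil2\ln n\rceil$, $\eta=e^{-r}$, $M=2500r^7$ and $G=100r^4$. Note that $M\eta=O(1/n)$. All implied constants are universal.

If $m<2M$, use Theorem 4.3 and (3). Otherwise merge all entries $k\ge M$ of $\hat z$ and $Z$ into one, and define the certificate as before, with $M\ln(n+1)$ in place of $m\ln(n+1)$. Appendix A.3 applies to the merged vectors. By (3), it suffices to prove the following.

**Claim.** If $t\ge1/n$ and the merged vectors of $\rho$ and $\rho'$ satisfy $H^2\le t$, then
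$$\rho'(\{0\})-\rho(\{0\})\le\omega(\rho,O(t))+O(\sqrt t).$$

We will switch smoothly from $\rho'$ near zero to $\rho$ away from zero.

**Step 1: a cutoff polynomial.** We need a polynomial with bounded coefficient sum that is very flat at $1$, in the spirit of Borwein et al. (1999). Let $E_1,\dots,E_r$ be independent standard exponentials. For $z\in[0,1]$, partial fractions give

$$f(z):=\mathbb P\Big(\sum_{j\le r}E_j/j^4\le\ln\frac1z\Big)=1-\sum_{j\le r}\alpha_jz^{j^4},\qquad\alpha_j=\prod_{i\le r,\,i\ne j}\Big(1-\frac{j^4}{i^4}\Big)^{-1}.$$

Extending the product to all $i\neq j$ increases its absolute value. The product formulas for $\sin$ and $\sinh$ then give $|\alpha_j|\le4\pi j/\sinh(\pi j)$. So the absolute coefficients of $f$ sum to at most $3$.

Also $f(0)=1$ and $0\le f\le1$. Bounding the joint density of the summands by $(r!)^4$ gives $f(e^{-y})\le(r!)^3y^r$. This is at most $\eta$ for $0\le y\le1/(er^3)$.

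**Step 2: the interpolation.** Let $p_*=M/m\le1/2$, and define

$$z(p)=\frac{p(1-p_*)}{p_*(1-p)},\qquad F(p)=f(z(p))\mathbb 1\{p\le p_*\},\qquad\rho''=(1-F)\rho+F\rho'.$$

Let $x_k,x_k',y_k$ be the integrals of $B_k$ under $\rho,\rho',\rho''$, and put $\gamma_k=x_k+x_k'$. Then $0\le y_k\le\gamma_k$ and

$$\sum_{k<M}(x_k'-x_k)^2/\gamma_k\le2t.\tag{7}$$

For $N\sim\mathrm{Bin}(m,p)$, Chernoff's bounds give

$$\mathbb P(N\le M-G)\le\eta\ \text{ if }mp\ge M,\qquad\mathbb P(N>M-2G)\le\eta\ \text{ if }mp\le M-3G.\tag{8}$$

**Step 3: large counts.** If $M-3G\le mp\le M$, then $\ln(1/z(p))\le9G/M\le1/(er^3)$, so $F(p)\le\eta$. With (8), this gives $F(p)\mathbb P(N>M-2G)\le\eta$ for every $p$. Hence $\sum_{k>M-2G}|y_k-x_k|\le2\eta$.

**Step 4: small counts.** Let $k\le M-2G$ and $0\le j\le r^4$. Then $k+j\le M-G$, and

$$z^jB_k=c_{kj}B_{k+j},\qquad c_{kj}=\prod_{i=1}^j\frac{(k+i)(m-M)}{(m-k-i+1)M}\le1.$$

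By (8), $B_{k+j}\le\eta$ on $(p_*,1]$. Since $z\le1$ on $[0,p_*]$, we obtain

$$c_{kj}\gamma_{k+j}\le\gamma_k+2\eta,\qquad\Big|\int_{[0,p_*]}z^jB_k\,d(\rho'-\rho)\Big|\le c_{kj}|x'_{k+j}-x_{k+j}|+2\eta.$$

Expand $f$ in monomials, and apply Minkowski's inequality and (7):

$$\Big(\sum_{k\le M-2G}\frac{(y_k-x_k)^2}{\gamma_k+2\eta}\Big)^{1/2}\le3\big(\sqrt{2t}+\sqrt{2M\eta}\big)=O(\sqrt t).\tag{9}$$

If $\gamma_k+2\eta\le10x_k$, then $(\sqrt{y_k}-\sqrt{x_k})^2$ is at most ten times the summand in (9). Otherwise we bound it by $\gamma_k$, and there are two cases. If $x_k'\ge4x_k$, then $\gamma_k\le5(\sqrt{x_k'}-\sqrt{x_k})^2$. If $x_k'<4x_k$, then $\gamma_k\le2\eta$. Summing, and using Step 3,

$$\sum_{k=0}^m(\sqrt{y_k}-\sqrt{x_k})^2=O(t).$$

**Step 5: normalization.** The claim is trivial unless $t$ is below a small constant. In that case the last display shows that $\rho''$ has mass $1+O(\sqrt t)$. Its normalization $\bar\rho$ therefore has $H^2(Z(\rho),Z(\bar\rho))=O(t)$. Since $F(0)=1$, we have $\bar\rho(\{0\})\ge\rho'(\{0\})-O(\sqrt t)$. This proves the claim. ∎

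### A.5 Proof of Theorem 4.5

**Hidden types.** It is convenient to give each context an independent hidden type that determines its propensities and costs. Random labelling, as in Robins and Ritov (1997), reduces this to our setting.

Generate the type from the visible context and a uniform variable. Append a coordinate $y\sim\mathrm{Unif}[0,1)$ to the context, and replace that variable by the fractional part of $Ly+\zeta_{\lfloor Ly\rfloor}$, for a large integer $L$. Each fixed $\zeta$ defines a problem of Section 2.1 with exactly the prescribed joint law of type and original context.

Now take the $\zeta_j$ i.i.d. uniform. Unless two contexts share a value of $\lfloor Ly\rfloor$, their uniform variables are independent of each other and of the contexts. So the averaged law of the data is within total variation $n^2/L$ of the hidden-type model.

**Construction.** Let $\mu$ be the restriction of $\rho$ to $(0,1]$, with mass $v\le1/4$. Let $\mu'$ be a measure on $(0,1]$ with mass $v-\Delta$, where $\Delta\ge0$, to be chosen below.

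A context belongs to a visible group $j$, uniform on $[d]$. Rule $\theta\in\{1,2\}^d$ plays $\theta_j$ in group $j$. In a context of type $(a,p,r)$, action $a\in\{1,2\}$ has propensity $p$ and cost $-r$, and action 3 has propensity $1-p$. All other costs are zero. Given $\theta^*$, types in group $j$ have law

$$\mu\otimes\delta_1+\mu'\otimes\delta_0\ \text{ on }\{a=\theta_j^*\},\qquad\mu'\otimes\delta_1+\mu\otimes\delta_0\ \text{ on }\{a\ne\theta_j^*\}.$$

These have total mass at most $4v\le1$. On the remaining mass, action 3 has propensity one and all costs are zero.

The rule $\theta^*$ has profile $\rho$, and each wrong coordinate adds $\Delta/d$ to the risk. The law of $(a,p)$ does not depend on $\theta^*$. In (P), we make $(a,p)$ part of the visible context, so that $\pi_0$ is known.

**Assouad's argument.** Let $H_i^2$ be the squared Hellinger distance between the laws of record $i$, given group $j$, under the two values of $\theta_j^*$. Suppose that

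$$\sum_iH_i^2\le d/4.\tag{10}$$

Flipping one coordinate of $\theta^*$ then changes the law of the data by $H^2\le1/4$, hence by total variation at most $1/2$. Under a uniform $\theta^*$, any learner errs on each coordinate with probability at least $1/4$. For large $L$, some $(\theta^*,\zeta)$ therefore gives expected excess risk at least $\Delta/5$.

Minimizing a certificate as in the statement over the rules gives expected excess risk at most $s+2\delta\Delta$. Hence $s\ge\Delta/10$.

It remains to choose $\mu'$. The two laws of a record agree on the event that the cost of $a$ is not observed.

**Model (P).** Assume $v>0$, since otherwise $\Phi=0$. By continuity, choose $\lambda$ with $\lambda\int\frac\lambda{n(p)+\lambda}d\mu=d$. Then $\Phi(\rho,d)\le2d/\lambda$. Let $d\mu'=(1-\epsilon)\,d\mu$, where $\epsilon(p)=\lambda/(4(n(p)+\lambda))$. Summing over the four values of $(a,r)$,

$$\sum_iH_i^2=4\int n(p)\big(1-\sqrt{1-\epsilon}\big)^2d\mu\le4\int n(p)\epsilon^2\,d\mu\le d/4.$$

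So (10) holds, and $\Delta=d/(4\lambda)\ge\Phi(\rho,d)/8$.

**Model (S).** By (3), choose $\rho'$ with $H^2(Z(\rho),Z(\rho'))\le d/(16n)$ and $\Delta=\rho'(\{0\})-\rho(\{0\})\ge\omega(\rho,d/n)/20$. Let $\mu'$ be its restriction to $(0,1]$. Given the count of $a$ and whether its cost was recorded, the order of the draws carries no information. Hence $H_i^2\le4H^2(Z(\rho),Z(\rho'))$, which gives (10). ∎

### A.6 Proof of Theorem 5.1

**Spectral facts.** Let $\varphi_l$ be the orthonormal Legendre polynomials on $[0,1]$, so that $|\varphi_l|\le\sqrt{2l+1}$. The Bernstein–Durrmeyer identity (Derriennic, 1981) states that

$$(m+1)\sum_{k=0}^mB_k(p)B_k(q)=\sum_{l=0}^me_l\,\varphi_l(p)\varphi_l(q),\qquad e_l=\prod_{i=1}^l\frac{m+1-i}{m+1+i}.$$

Note that $e_{m+1}=0$. The identity has two consequences.

(i) Let $h=\sum_{l\le j}\alpha_l\varphi_l$ with $j\le m$, and set $u_k=(m+1)\int B_k\sum_l\alpha_l\varphi_l/e_l$. Then $h=\sum_ku_kB_k$, and
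$$\|u\|_2^2=(m+1)\sum_l\alpha_l^2/e_l\le(m+1)\|h\|_2^2/e_j.$$

(ii) If a signed measure $\sigma$ with $|\sigma|([0,1])\le1$ annihilates polynomials of degree at most $j$, then
$$\sum_k\Big(\int B_k\,d\sigma\Big)^2\le(m+1)e_{j+1}.$$

Moreover, $\ln(1/e_j)=\sum_{i\le j}J'(i/(m+1))$ and $J'$ is increasing. So for $j\le m$,

$$(m+1)J\Big(\frac j{m+1}\Big)\le\ln\frac1{e_j}\le(m+1)J\Big(\frac{j+1}{m+1}\Big).\tag{11}$$

With $p=\sin^2(\vartheta/2)$, define the Fejér polynomial

$$h_D(p)=\frac{\sin^2(D\vartheta/2)}{D^2\sin^2(\vartheta/2)}.$$

It has degree $D-1$, and its mean over $\vartheta$ is $1/D$. Also $h_D(0)=1$ and $0\le h_D\le\min\{1,1/(D^2p)\}$. Fix $\varepsilon\in(0,1)$, and note that $D_t\to\infty$.

**Upper bound.** Let $D=\lfloor(1-\varepsilon)D_t\rfloor$. By (11) and convexity of $J$, $e_{D-1}\ge t^{1-\varepsilon}$. Write $h_D=\sum_ku_kB_k$ as in (i), so that $u_0=1$. If $H^2(Z(\rho),Z(\rho'))\le t$, then

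$$\rho'(\{0\})\le\int h_D\,d\rho'=\int h_D\,d\rho+\sum_{k\ge1}\frac{u_k-1}{s_k}\big(Z_k(\rho')-Z_k(\rho)\big).$$

We have $|u_k-1|\le2\|u\|_2$, $s_k\ge1/m$ and $\|Z(\rho')-Z(\rho)\|_1\le2\sqrt t$. Therefore

$$\omega(\rho,t)\le V(\rho)/D^2+4(m+1)^{3/2}t^{\varepsilon/2}.$$

The last term is $o(m^{-2})$, hence $o(V/D_t^2)$.

**Lower bound.** Let $j+1=\min\{m+1,\lceil(1+\varepsilon)D_t\rceil\}$. By (11) and convexity, or because $e_{m+1}=0$, we have $e_{j+1}\le t^{1+\varepsilon}$.

Set $E=\lceil2V/j\rceil$, which is $o(j)$, and now let $D=j+E$. For $0\le i<2D$, put $p_i=\sin^2(i\pi/(2D))$, and define

$$\rho_{\rm o}=\frac ED\sum_{i\text{ odd}}h_E(p_i)\delta_{p_i},\qquad\rho_{\rm e}=\frac ED\sum_{i\text{ even}}h_E(p_i)\delta_{p_i}.$$

Averaging over $D$ equally spaced angles integrates trigonometric polynomials of degree below $D$ exactly. Both measures are thus probabilities, with equal moments up to order $j$. The same rule applied to $h_D$ gives $\sum_{i\text{ odd}}1/p_i=D^2$. Hence

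$$V(\rho_{\rm o})\le ED,\qquad\rho_{\rm o}(\{0\})=0,\qquad\rho_{\rm e}(\{0\})=E/D.$$

Let $q=(V-2)/(ED)\le1/2$, and define

$$\rho=q\rho_{\rm o}+\frac1{m^2}\sum_{k=1}^m\delta_{k/m}+\Big(1-q-\frac1m\Big)\delta_1,\qquad\rho'=\rho+q(\rho_{\rm e}-\rho_{\rm o}).$$

Then $V(\rho)\le V$ and $\rho(\{0\})=0$, while

$$\rho'(\{0\})=\frac{V-2}{D^2}\ge\frac{(1-o(1))V}{(1+\varepsilon)^2D_t^2}.$$

For $k\ge1$, $B_k(k/m)\ge1/(m+1)$, since $k$ is a mode of $\mathrm{Bin}(m,k/m)$. Also $B_0(1/m)\ge1/4$. So $\int B_k\,d\rho\ge(m+1)^{-3}$ for every $k$, once $m\ge3$. By (ii), the laws of the count under $\rho$ and $\rho'$ satisfy

$$H^2\le\chi^2\le(m+1)^4e_{j+1}=o(t).\tag{12}$$

The vectors $Z(\rho)$ and $Z(\rho')$ are images of these laws under one Markov kernel, so they obey the same bound. Letting $\varepsilon\to0$ in the upper and lower bounds proves (a).

For (b), take two actions and the single rule that plays action 1. Its propensity $p$ is a hidden type with law $\rho$ or $\rho'$, realized as in Appendix A.5, and its cost is $-\mathbb 1\{p>0\}$. The two risks are $-1$ and $-1+\rho'(\{0\})$.

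In the hidden-type model the counts are sufficient. By (12) with $t=1/n$, and taking $L\gg n^2$, the two averaged laws of the data are at total variation $o(1)$. Under $\rho'$, validity forces $U\ge-1+\rho'(\{0\})$ with probability at least $1-\delta$. The same event therefore has probability at least $1-\delta-o(1)$ on some problem with law $\rho$, where the risk is $-1$. Letting $\varepsilon\to0$ slowly proves (b). ∎
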